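# Limits of assimilation: curvature and the loss–potential trade-off at small noise

Claude

*Autonomous unpublished manuscript*

A representation should retain what observations reveal about hidden causes and should have a simple conditional law. Information mechanics measures failure in these respects by an information loss and an information potential $\Phi[x|s]$, and bounds each from below by zero. This work determines how closely the two bounds can be approached together. Hidden causes have a continuous positive density on a closed, intrinsically curved $N$-dimensional manifold. They are observed in Gaussian noise of small amplitude $\sigma$ and encoded in $N$ real coordinates by an arbitrary stochastic map. Under a budget $\Phi[x|s]\le\varphi$, the least loss has order $\min\{1,\sigma^2/\varphi^2\}$ below a threshold of order $\sigma^{4/5}$. Above the threshold, provided that $\varphi\to0$, it is asymptotic to $\sigma^2/4$ times the mean squared second fundamental form. A constant-factor increase in the budget therefore lowers the least loss from order $\sigma^{2/5}$ to order $\sigma^2$. Intrinsic curvature locates this transition up to factors depending only on $N$, and extrinsic curvature fixes the loss that remains.

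## Introduction

Perception and representation learning compress high-dimensional observations into a few internal variables. Isomura [1] proposed two criteria for such a compression along the Markov chain $s\to o\to x$ from hidden causes through observations to internal states. The entropy $H[s|x]$ should stay close to its lower bound $H[s|o]$. The conditional laws should also have small information potential, which is the deficit in Stam's inequality [2] and vanishes only for isotropic Gaussians. The assimilation inequalities of [1] bound these quantities separately. They leave open whether one representation can make both small.

Several classical results suggest that curvature obstructs this. Smooth covariance-stabilising transformations need not exist for multivariate models [3]. In the theory of second-order efficiency begun by Fisher and developed by Rao [4] and Efron [5], smooth consistent estimators lose information because the model is curved within a larger exponential family. The distortion needed to flatten a curved region has been quantified in cartography [6] and elasticity [7,8], and geometric rigidity has been applied to representation learning [9]. These results concern maps with some regularity. An encoder may instead cut its input space into pieces, fold it, inject noise, or store additional variables in the fine digits of its output.

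The present work allows all of these operations. It treats hidden causes on a closed curved manifold, small Gaussian observation noise, and codes of the same dimension as the manifold. In this setting, the least loss is determined for every vanishing potential budget outside a constant-factor window. Below the window, its order is set by a trade-off between cutting and compressing the manifold. Above the window, its leading term is found exactly. The latter result is a second-order efficiency theorem in which a small information potential replaces all smoothness and consistency assumptions on the encoder.

## Results

### Loss and potential in a curved world

Let $M\subset\mathbb R^{N_o}$ be a compact, connected, smooth submanifold without boundary, of dimension $N\ge2$. The hidden state $s\in M$ has a continuous positive density $\rho$ with respect to volume. The observation is

$$o=s+\sigma z,\qquad z\sim\mathcal N[0,I],\tag{1}$$

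with $z$ independent of $s$. A *code* is any Markov kernel from $o$ to $x\in\mathbb R^N$, and it may depend on $\sigma$. Its loss and potential are

$$L=H[s|x]-H[s|o]=I[s;o|x],\qquad \Phi=\Phi[x|s]=H[x|s]+\frac N2\log\frac{J[x|s]}{2\pi eN}.\tag{2}$$

Here $\langle\cdot\rangle$ denotes expectation, $J[q]=4\int|\nabla\sqrt q|^2$ is Fisher information, and $J[x|s]=\langle J[p(\cdot|s)]\rangle$. The potential is set to $+\infty$ unless $H[x|s]$ and $J[x|s]$ are finite. Neither $L$ nor $\Phi$ depends on coordinates for $s$ or on the scale of $x$.

The assimilation inequalities [1] give $L\ge0$ and $\Phi\ge0$, and each bound is attained. A Borel bijection from $\mathbb R^{N_o}$ to $\mathbb R^N$ has $L=0$, whereas an orthogonal projection has $\Phi=0$. Any improvement must therefore be a joint inequality. The best one is described by

$$L^*(\varphi)=\inf\{L:\ \Phi\le\varphi\}.\tag{3}$$

Two notions of curvature enter. Let $\kappa(s)$ be the largest absolute sectional curvature at $s$, and put

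$$K=\langle\kappa(s)^{2/5}\rangle .$$

Throughout, $M$ is assumed not to be flat, so that $K>0$. Let $\mathrm{II}$ be the second fundamental form, with $|\mathrm{II}|^2=\sum_{i,j}|\mathrm{II}(e_i,e_j)|^2$ in an orthonormal tangent basis. The quantity $K$ is intrinsic, whereas $\mathrm{II}$ describes how $M$ bends in observation space.

### Intrinsic curvature forces a trade-off below a threshold

The first result determines the order of $L^*$ for small budgets.

*There is $\alpha_N>0$ depending only on $N$, and there are $c,C,\sigma_0>0$ depending only on $(M,\rho)$, such that for $\sigma\le\sigma_0$ and $0\le\varphi\le\alpha_NK\sigma^{4/5}$,*

$$c\,\min\Big\{1,\frac{\sigma^2}{\varphi^2}\Big\}\ \le\ L^*(\varphi)\ \le\ C\,\min\Big\{1,\frac{\sigma^2}{\varphi^2}\Big\}.\tag{4}$$

The minimum is read as $1$ when $\varphi=0$.

The upper bound is achieved by a randomised form of local principal component analysis [10] (see **SI.4** and **SI.5**). The manifold is divided into cells of radius $h$, and observations near each cell are projected onto a tangent plane. Within distance $\sigma$ of a cell boundary, $p(x|s)$ has several modes, which costs potential of order $\sigma/h$. The tilt of the plane admits irrelevant noise, which costs information of order $h^2$.

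The lower bound shows that no code improves on this order (see **SI.1**–**SI.3**). By stability of the logarithmic Sobolev inequality [11], a code of small potential defines a map from $M$ to $\mathbb R^N$. Data processing then yields an asymmetry. Stretching and tearing of this map are charged to $\Phi$ alone, whereas compression and folding may be charged to $L$.

The proof compares distances along segments and their preimages, an idea going back to John [12]. It uses random segments to avoid tears, in the spirit of Chambolle, Conti and Francfort [13]. Folds may be too numerous to avoid, and are handled by a parity argument.

### Extrinsic curvature fixes the loss above the threshold

The second result gives the leading term of $L^*$ for larger budgets.

*There is $\beta_N$ depending only on $N$ such that, if $\sigma\to0$ and $\varphi\to0$ with $\varphi\ge\beta_NK\sigma^{4/5}$, then*

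$$L^*(\varphi)=\Big(\frac14\big\langle|\mathrm{II}|^2\big\rangle+o(1)\Big)\sigma^2.\tag{5}$$

A code attaining this value projects $o$ onto $M$ and reports the result in normal coordinates on a nearby cell (see **SI.5**). The coordinates are invertible, so their distortion loses no information. It costs potential of order $\kappa^2h^4$ instead. Balancing this against $\sigma/h$ gives cells of radius $\sigma^{1/5}\kappa^{-2/5}$ and explains the moment $K$.

The remaining loss is carried by the component of $o$ normal to $M$, which slightly alters the posterior covariance. It is the Shannon counterpart of the loss identified by Efron [5]. Equation (5) shows that no code with $\Phi\to0$ can recover a fixed fraction of it, however irregular the encoder (see **SI.6**).

Together, equations (4) and (5) give the following regimes.

| Potential budget | Least loss | Code |
|---|---|---|
| $0\le\varphi\lesssim\sigma$ | order $1$ | one linear projection |
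| $\sigma\lesssim\varphi\le\alpha_NK\sigma^{4/5}$ | order $\sigma^2/\varphi^2$ | tangent planes on cells |
| $\beta_NK\sigma^{4/5}\le\varphi\ll1$ | $\sim\frac14\langle\lvert\mathrm{II}\rvert^2\rangle\sigma^2$ | normal coordinates on cells |

The least loss has order $\sigma^{2/5}$ at the lower end of the window and order $\sigma^2$ at the upper end. In particular, for all sufficiently small $\sigma$,

$$\alpha_NK\sigma^{4/5}\ \le\ \inf\,(L+\Phi)\ \le\ 2\beta_NK\sigma^{4/5}.\tag{6}$$

For example, a direction on the unit sphere in $\mathbb R^{N+1}$ has $K=1$ and a residual loss asymptotic to $N\sigma^2/4$.

## Discussion

In a curved world observed at small noise, the two criteria for representational quality proposed in [1] compete when the code has the dimension of the hidden causes. Insisting on nearly Gaussian conditionals is expensive below the threshold. Just above it, the loss already reaches the leading-order minimum available to any code of vanishing potential. Because $\Phi[s|x]\ge0$ in any coordinates for $s$, both lower bounds also apply to a budget on the bidirectional potential $\Phi[s|x]+\Phi[x|s]$.

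The results concern a fixed world in the limit of small noise. They do not determine the sharp constants in equation (4), the behaviour inside the window, or the loss for budgets bounded away from zero. The code dimension also matters, since with $N_o$ coordinates the identity code has $L=\Phi=0$. Intermediate code dimensions remain open.

# Supplementary Information

The positive constants $c_N,C_N$ depend only on $N$, whereas $c,C$ may also depend on $(M,\rho)$. Their values may change from line to line. The noise $\sigma$ is smaller than a constant that does not depend on the code. Geodesic distance is $d$, orthogonal projection onto $T_yM$ is $P_y$, relative entropy is $\mathrm{KL}$, and $\gamma_m$ is the density of $\mathcal N[m,\sigma^2I]$ on $\mathbb R^N$.

## SI.1 Gaussian centres and a two-point inequality

This section associates a map $f:M\to\mathbb R^N$ with any code of finite loss and potential. For a density $q$ on $\mathbb R^N$, define

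$$\delta[q]=H[q]+\frac{\sigma^2}{2}J[q]-\frac N2\log(2\pi e^2\sigma^2).$$

Put $\mu(u)=\frac N2(u-1-\log u)\ge0$. Stam's inequality [2] and direct substitution give, respectively,

$$\delta[q]\ge\mu\big(\sigma^2J[q]/N\big),\qquad \big\langle\delta[p(\cdot|s)]\big\rangle=\Phi+\mu\big(\sigma^2J[x|s]/N\big).\tag{7}$$

In proving lower bounds, $x$ is rescaled so that $J[x|s]=N/\sigma^2$. Then $\langle\delta[p(\cdot|s)]\rangle=\Phi$.

Corollary 1.2 of [11] provides a universal $c_\star>0$ with the following property. For $d\gamma=e^{-\pi|x|^2}dx$ and $u\in H^1(\gamma)$ with $\int u^2d\gamma=1$,

$$\int|\nabla u|^2d\gamma-\pi\int u^2\log u^2\,d\gamma\ \ge\ c_\star\inf_{\lambda\in\mathbb R,\ v\in\mathbb R^N}\int(u-\lambda e^{v\cdot x})^2d\gamma .$$

In units where $\sigma^2=1/2\pi$, and with $q\,dx=u^2d\gamma$, the left side is $\pi\delta[q]$. The infimum is $1-\max_m(\int\sqrt{q\gamma_m})^2$. Hence

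$$\min_m\|\sqrt q-\sqrt{\gamma_m}\|_2^2\le C_N\,\delta[q].\tag{8}$$

Smooth cutoffs extend this to every $q$ with finite entropy and Fisher information. The minimum is attained because the overlap is continuous in $m$ and vanishes at infinity. Let $f(s)$ be a measurable choice of minimiser for $q=p(\cdot|s)$, with $f(s)=0$ where the deficit is infinite.

Let $I_2(q,q')$ be the mutual information between a fair bit and a sample drawn from $q$ or $q'$ according to that bit. Then $I_2=\int\Theta(\sqrt q,\sqrt{q'})$, where

$$\Theta(u,v)=\frac{u^2}{2}\log\frac{2u^2}{u^2+v^2}+\frac{v^2}{2}\log\frac{2v^2}{u^2+v^2}.$$

Its derivative $\partial_u\Theta=u\log\frac{2u^2}{u^2+v^2}$ is at most $\sqrt{u^2+v^2}$ in absolute value. By the Cauchy–Schwarz inequality, $I_2$ is therefore Lipschitz in $(\sqrt q,\sqrt{q'})\in L^2\times L^2$ with a universal constant.

For two isotropic Gaussians of equal variance whose means are $r$ standard deviations apart, $I_2$ is a function $\psi(r)$ independent of dimension. It is continuous on $[0,\infty)$. On $(0,\infty)$ it has a continuous positive derivative, namely $r/4$ times the minimum mean-square error for a bit taking values $\pm1$ [14].

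Define the pointwise loss

$$\ell(s)=\mathrm{KL}\big(p(o,x|s)\,\|\,p(x|s)p(o|x)\big),\qquad\langle\ell\rangle=L .$$

Fix $s,s'\in M$ and run the chain from a state $\tau$ uniform on $\{s,s'\}$. Then $I[\tau;o]=\psi(|s-s'|/\sigma)$ and

$$0\le I[\tau;o]-I[\tau;x]=I[\tau;o|x]\le\tfrac12\ell(s)+\tfrac12\ell(s').$$

The last inequality holds because $I[\tau;o|x]$ is the minimum of $\langle\mathrm{KL}(p(o|x,\tau)\|q(o|x))\rangle$ over kernels $q$, and the original $p(o|x)$ is one such kernel.

Set

$$a(s)=C_N\sqrt{\delta[p(\cdot|s)]},\qquad b(s)=a(s)+\ell(s)+\sqrt\sigma .$$

Replacing both conditionals in $I[\tau;x]$ by Gaussians, using equation (8), gives for all $s,s'$

$$-b(s)-b(s')\ \le\ \psi\Big(\frac{|f(s)-f(s')|}{\sigma}\Big)-\psi\Big(\frac{|s-s'|}{\sigma}\Big)\ \le\ a(s)+a(s').\tag{9}$$

The upper bound involves only the potential, through $\langle a^2\rangle\le C_N\Phi$.

## SI.2 A piecewise affine model of an arbitrary code

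This section replaces $f$ locally by a piecewise affine map. Put $R=20\sqrt N$. For all sufficiently small $\epsilon$, depending only on $N$, equation (9) has three consequences, with $C_N$ independent of $\epsilon$.

- **(a)** If $\sigma/2\le|s-s'|\le4R\sigma$ and $a(s),a(s')\le\epsilon$, then $|f(s)-f(s')|\le C_N\sigma$.
- **(b)** In the same range, if $b(s),b(s')\le\epsilon$, then $\big||f(s)-f(s')|-|s-s'|\big|\le C_N\sigma\,(b(s)+b(s'))$.
- **(c)** If $|s-s'|\ge7\sqrt N\sigma$ and $b(s),b(s')\le\epsilon$, then $|f(s)-f(s')|\ge6\sqrt N\sigma$.

Fix $s_*$ with $\kappa_*=\kappa(s_*)>0$. Let $V$ be the geodesic ball of radius $r$ about $s_*$, in normal coordinates. Call $V$ *admissible* if the following conditions hold, as they do for all small $r$.

- $V$ is geodesically convex.
- Coordinate, geodesic and ambient distances on $V$ agree within a factor $1+\epsilon$.
- $\kappa\le2\kappa_*$ on $V$.
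- Some smooth orthonormal frame $e_1,\dots,e_N$ satisfies $|\sec(e_1,e_2)|\ge\kappa_*/2$ on $V$.

Write $|V|$ for the volume of such a ball, and set

$$A=\frac1{|V|}\int_Va^2,\qquad B=\frac1{|V|}\int_Vb .$$

Averaging over translates and applying Markov's inequality gives a translate of the lattice $\sigma\mathbb Z^N$ whose points $v\in V$ satisfy

$$\sigma^N\sum_va(v)^2\le C_NA|V|,\qquad\sigma^N\sum_vb(v)\le C_NB|V|.\tag{10}$$

Use the standard triangulation of each lattice cube into $N!$ simplices. Let $F$ interpolate $f$ affinely on the simplices contained in $V$. Move the vertex values by at most $\sigma^2$ so that $F$ is invertible on each simplex. In (b), this change is absorbed by $b\ge\sqrt\sigma$.

Let $U$ be the union of the simplices in $V$ whose vertices all have $a\le\epsilon$. Let $G\subset U$ be the union of the simplices $\Delta$ for which every lattice point within distance $R\sigma$ of $\Delta$ lies in $V$ and has $b\le\epsilon$.

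(1) *Size of the exceptional sets.* By (a), $\|dF\|\le C_N$ on $U$. Each facet of $\partial U$ adjoins a lattice point that lies outside $V$ or has $a>\epsilon$. Each point of $V\setminus G$ is within $C_N\sigma$ of a lattice point that lies outside $V$ or has $b>\epsilon$. Since $\sigma/r\le\sqrt\sigma\le B$, equation (10) gives

$$\#\{\text{facets of }\partial U\}\le C_N\Big(A+\frac\sigma r\Big)\frac{|V|}{\sigma^N},\qquad|V\setminus G|\le C_NB|V|.\tag{11}$$

(2) *Distortion on $G$.* Let $e$ be the largest deviation from $1$ of a singular value of $dF$, measured in the Riemannian metric. A quadratic form is determined by its values on the edges of a simplex. Squared ambient and Riemannian edge lengths agree up to a relative error $C\sigma\le\sqrt\sigma$. Thus (b) gives $e\le C_N\max b(v)$ on each simplex of $G$, the maximum being over its vertices. For $\epsilon$ small,

$$e\le\tfrac12\ \text{ on }G,\qquad\int_Ge\le C_NB|V|.\tag{12}$$

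(3) *Injectivity on $G$.* Work in coordinates. Let $u\in\Delta\subset G$, let $v_0,\dots,v_N$ be the vertices of $\Delta$, and put $Q=dF|_\Delta$. Then $Q$ is within $C_N\epsilon$ of an orthogonal matrix. For a lattice point $v$ within $R\sigma$ of $\Delta$, (b) and polarisation give

$$\big|(F(v)-F(v_0))\cdot Q(v_k-v_0)-(v-v_0)\cdot(v_k-v_0)\big|\le C_N\epsilon\sigma^2 .$$

Hence $|F(v)-F(v_0)-Q(v-v_0)|\le C_N\epsilon\sigma$. It follows that $\|dF-Q\|\le C_N\epsilon$ on the ball of radius $R\sigma/2$ about $u$. For small $\epsilon$, $F$ is therefore injective on that ball.

If $u'\in G$ lies outside the ball, vertices of the simplices containing $u$ and $u'$ are at ambient distance at least $7\sqrt N\sigma$. By (c), their images are more than $5\sqrt N\sigma$ apart. Each image simplex has diameter at most $2\sqrt N\sigma$, so $F(u)\ne F(u')$. This fixes $\epsilon$ in terms of $N$.

## SI.3 The curvature obstruction

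This section proves the lower bound in equation (4). Its main step is the following alternative. There is $c_0>0$ depending only on $N$, and for each admissible ball there is $h_0>0$, such that for small $\sigma$ and every $h\in[\sigma,h_0]$,

$$A\ge c_0\,\frac\sigma h\qquad\text{or}\qquad B\ge c_0\,\kappa_*h^2.\tag{13}$$

Take $h_0$ so that $h_0/r$ is small in terms of $N$ and $\kappa_*h_0^2\le1$. It may be assumed that $B$ and $hA/\sigma$ are also small in terms of $N$, since otherwise equation (13) holds.

(1) *A random configuration.* Choose $s_0$ uniformly in the ball of radius $r/2$ about $s_*$. Choose $\xi_1,\dots,\xi_{N+1}\in T_{s_0}M$ independently and uniformly in balls about $e_1,\dots,e_N$ and $e_1+e_2$. These balls have a small radius, depending only on $N$, which is fixed in step (4). Put $s_i=\exp_{s_0}(h\xi_i)$.

Each pair $(s_i,s_j)$ with $i\neq j$ has joint density at most $C_Nh^{-N}/|V|$ and distance at most $C_Nh$. The geodesic flow preserves Liouville measure and speed. Consequently, the point at any fixed fraction of the connecting geodesic has density at most $C_N/|V|$. This yields two estimates.

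- The expected integral of a function $g\ge0$ along the geodesic is at most $C_Nh|V|^{-1}\int g$.
- The geodesic meets a union of $n$ sets of diameter $C_N\sigma$ with probability at most $C_Nn\sigma^{N-1}h/|V|$. To see this, test $\lceil h/\sigma\rceil+1$ equally spaced points against the $C_N\sigma$-neighbourhoods of those sets.

Both estimates also hold for straight segments in $\mathbb R^N$ whose endpoints have a sub-probability density obeying the same bounds.

(2) *Upper bound on image distances.* Fix $i\ne j$. Let $\mathcal E$ be the event that $s_i,s_j\in G$ and their geodesic avoids $\partial U$. By equation (11), it fails with probability at most

$$C_N\,(B+hA/\sigma+h/r).\tag{14}$$

On $\mathcal E$ the geodesic lies in $U$. Therefore $|F(s_i)-F(s_j)|\le C_Nh$ and

$$|F(s_i)-F(s_j)|\le d(s_i,s_j)+\int_{\text{geodesic}}g_1,\qquad g_1=(\|dF\|-1)_+\mathbf 1_U .$$

Equations (11) and (12) give $\int g_1\le C_NB|V|$.

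(3) *Lower bound on image distances.* On $G$, the map $F$ is injective with Jacobian at least $2^{-N}$. On $\mathcal E$, the segment $S=[F(s_i),F(s_j)]$ therefore satisfies the hypotheses of step (1). Moreover, $|F(U\setminus G)|\le C_NB|V|$. Outside a further event of probability bounded as in equation (14), $S$ avoids $F(\partial U)$ and its endpoints avoid $F(U\setminus G)$. The only preimages of its endpoints in $U$ are then $s_i$ and $s_j$.

Almost surely, $S$ also avoids the images of all $(N-2)$-faces, and its endpoints avoid the hyperplanes spanned by the images of facets. The set $F^{-1}(S)\cap U$ is then a finite graph with at most one edge in each simplex. A node on a facet has degree two, because both adjacent simplices belong to $U$. This remains true if $F$ folds along that facet. The only other nodes are $s_i$ and $s_j$, each of degree one.

Every component of a finite graph has an even number of nodes of odd degree. The graph therefore contains a path from $s_i$ to $s_j$. Bounding the length of this path by that of the whole graph gives

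$$d(s_i,s_j)\le|F(s_i)-F(s_j)|+\int_Sg_2,\qquad g_2(w)=\Big(\sum_{u\in F^{-1}(w)\cap U}\|dF(u)^{-1}\|-1\Big)_+ .$$

At most one preimage of $w$ lies in $G$. A change of variables and the inequality $\|dF^{-1}\|\,|\det dF|\le\|dF\|^{N-1}$ thus yield

$$\int g_2\le\int_G(\|dF^{-1}\|-1)_+|\det dF|+\int_{U\setminus G}\|dF\|^{N-1}\le C_NB|V| .$$

By Markov's inequality and a union bound over pairs, some configuration satisfies

$$\big||F(s_i)-F(s_j)|-d(s_i,s_j)\big|\le C_NBh\qquad(0\le i,j\le N+1).\tag{15}$$

(4) *A singular Gram matrix.* The standard expansion of distance in normal coordinates is

$$d(s_i,s_j)^2=h^2|\xi_i-\xi_j|^2-\tfrac13h^4R_{ij}+O(h^5).$$

Here $R_{ij}$ is the sectional curvature of the plane spanned by $\xi_i,\xi_j$, multiplied by $|\xi_i\wedge\xi_j|^2$. Also $d(s_0,s_i)=h|\xi_i|$.

Let $\Gamma$ and $\Gamma^0$ be the Gram matrices of the vectors $(F(s_i)-F(s_0))/h$ and $\xi_i$, for $1\le i\le N+1$. Both are singular. By equation (15), $\Gamma$ differs from $\Gamma^0+\frac{h^2}6(R_{ij})$ by at most $C_NB+Ch^3$. Expanding $\det\Gamma=0$ about $\Gamma^0$ gives

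$$\frac{h^2}{6}\Big|\sum_{i,j}\operatorname{adj}(\Gamma^0)_{ij}R_{ij}\Big|\le C_NB+Ch^3 .$$

At $(e_1,\dots,e_N,e_1+e_2)$, the adjugate is $\lambda\lambda^{\mathrm T}$ with $\lambda=(-1,-1,0,\dots,0,1)$. The sum then equals $-2\sec(e_1,e_2)$, whose absolute value is at least $\kappa_*$. The curvature tensor has norm at most $C_N\kappa_*$. The radius in step (1) can therefore be chosen so that the sum always has absolute value at least $\kappa_*/2$. Decreasing $h_0$ absorbs $Ch^3$ and proves equation (13).

(5) *Summation over balls.* By Vitali's covering theorem and continuity, there are finitely many disjoint admissible balls $V_k$ such that

$$\sum_k\pi_k\kappa_k^{2/5}\ge K/2,\qquad\pi_k=|V_k|\inf_{V_k}\rho,$$

where $\kappa_k$ is the value of $\kappa$ at the centre. These balls depend only on $(M,\rho)$, and $\sum_k\pi_kA_k\le C_N\Phi$. Given $\theta>0$, choose $\alpha_N=\theta/2C_N$. If $\Phi\le\alpha_NK\sigma^{4/5}$, some ball has

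$$A_k\le\theta\,\kappa_k^{2/5}\sigma^{4/5}.$$

On that ball take $h=\min\{h_0,\ c_0\sigma/2A_k\}$, which exceeds $\sigma$ when $\sigma$ is small. The first alternative in equation (13) fails. Hence

$$\sqrt{A_k}+\sqrt\sigma+\frac L{\pi_k}\ \ge\ c_0\kappa_kh^2\ \ge\ \min\Big\{c_0\kappa_kh_0^2,\ \frac{c_0^3}{4\theta^2}\kappa_k^{1/5}\sigma^{2/5}\Big\}.$$

Now $\sqrt{A_k}\le\theta^{1/2}\kappa_k^{1/5}\sigma^{2/5}$. Fix $\theta$ by $\theta^{5/2}=c_0^3/16$. For small $\sigma$, the first two terms on the left then total at most $c_0\kappa_kh^2/2$. Thus $L\ge ch^2$. Since $A_k\le C\Phi$, this gives $L\ge c\min\{1,\sigma^2/\Phi^2\}$, as required.

## SI.4 Posterior estimates at small noise

This section collects the properties of the posterior $p_o=p(\cdot|o)$ that are used below. Let $y=\Pi(o)$ be a nearest point of $M$, and put

$$\nu=o-y,\qquad\zeta=\nu/\sigma,\qquad t=P_y(s-y)/\sigma .$$

Then $\nu$ is normal to $M$ and $|\zeta|\le|z|$. The symmetric operator $S_\nu$ on $T_yM$ is defined by $u\cdot S_\nu u=\mathrm{II}(u,u)\cdot\nu$.

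Compactness gives $|(I-P_y)(s-y)|\le C|s-y|^2$ for all $s,y\in M$. Fix $r_0$ so small that on the tube $|\nu|\le2r_0$ the map $\Pi$ is smooth and

$$d\Pi=(I-S_\nu)^{-1}P_y,\qquad\|S_\nu\|\le\frac1{10N},\qquad|(s-y)\cdot\nu|\le\tfrac14|s-y|^2 .$$

The event $|\nu|>r_0/2$ has probability at most $Ce^{-c/\sigma^2}$. Quantities bounded by a polynomial in $1/\sigma$ and $|z|$ contribute $O(\sigma^{10})$ on this event. Such contributions are called negligible.

(1) *Bounds.* On the tube,

$$p_o(s)=\frac{\rho(s)}{(2\pi\sigma^2)^{N/2}Z(o)}\exp\Big(-\frac{|s-y|^2-2(s-y)\cdot\nu}{2\sigma^2}\Big).$$

The numerator in the exponent lies between $\frac12|s-y|^2$ and $\frac32|s-y|^2$. Hence $c_N\rho(y)\le Z(o)\le C_N\rho(y)$, and

$$p_o\le C\sigma^{-N},\qquad\int|s-y|^kp_o\le C_N\sigma^k\quad(1\le k\le8).\tag{16}$$

The joint density of $(y,\zeta)$ is $Z(o)\det(I-S_\nu)$ times the standard Gaussian density of $\zeta$. In particular, on the tube $y$ has density at most $C_N\rho$.

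(2) *Comparison of posteriors.* Let $|\nu|\le r_0$, and let $y'\in M$ satisfy $|y'-y|\le r_0$. Put $v=y'-o$ and $o_\theta=o+\theta v$. The posteriors form an exponential family with parameter $o/\sigma^2$, so

$$\mathrm{KL}(p_o\|p_{y'})=\sigma^{-4}\int_0^1(1-\theta)\operatorname{Var}_{p_{o_\theta}}(s\cdot v)\,d\theta .$$

Split $s-y_\theta$ into tangential and normal parts at $y_\theta=\Pi(o_\theta)$. Equation (16) bounds the variance by $C(\sigma^2|P_{y_\theta}v|^2+\sigma^4|v|^2)$. Since $\Pi(y+(1-\theta)\nu)=y$, one has $|y_\theta-y|\le2|y'-y|$, and so $|P_{y_\theta}v|\le C|y'-y|$. Therefore

$$\mathrm{KL}(p_o\|p_{y'})\le C\big(|\nu|^2+|y'-y|^2/\sigma^2\big).\tag{17}$$

(3) *Limits.* Fix $(y,\zeta)$ and $\theta\in[0,1]$. The formula for $p_o$ and dominated convergence give $Z\to\rho(y)$. They also show that, under $p_{y+\theta\nu}$, the vector $t$ tends to a standard Gaussian in total variation and in moments. By Scheffé's lemma, $(y,\zeta)$ also converges in total variation. Write $\langle\cdot\rangle_\infty$ for expectation under the limit law. Under this law $y\sim\rho$, and $t,\zeta$ are independent standard Gaussians on the tangent and normal spaces at $y$.

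The posteriors along the normal segment satisfy $p_{y+\theta\nu}\propto p_ye^{\theta\sigma Y}$, where

$$Y=\frac{(s-y)\cdot\zeta}{\sigma^2}=\tfrac12\,t\cdot S_\zeta t+O\big(|\zeta||s-y|^3/\sigma^2\big).$$

Define $\chi=\frac12(t\cdot S_\zeta t-\operatorname{tr}S_\zeta)$. Then $\langle\chi^2\rangle_\infty=\frac12\langle\operatorname{tr}S_\zeta^2\rangle_\infty=\frac12\langle|\mathrm{II}|^2\rangle$.

Differentiating in $\theta$ gives, for bounded continuous $\phi(y,\zeta,t)$,

$$\mathrm{KL}(p_o\|p_y)=\sigma^2\!\int_0^1\!\theta\operatorname{Var}_\theta(Y)\,d\theta,\qquad\int\phi\,(p_o-p_y)=\sigma\!\int_0^1\!\operatorname{Cov}_\theta(\phi,Y)\,d\theta .$$

Since $\operatorname{Var}_\theta(Y)\le C|\zeta|^2$, dominated convergence yields

$$\big\langle\mathrm{KL}(p_o\|p_y)\big\rangle=\frac{\sigma^2}{4}\langle|\mathrm{II}|^2\rangle+o(\sigma^2),\qquad\Big\langle\int\phi\,(p_o-p_y)\Big\rangle=\sigma\langle\phi\chi\rangle_\infty+o(\sigma).\tag{18}$$

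Finally, for any decoder $q(\cdot|x)$,

$$L=\big\langle\mathrm{KL}(p_o\|p(\cdot|x))\big\rangle\le\big\langle\mathrm{KL}(p_o\|q(\cdot|x))\big\rangle.\tag{19}$$

## SI.5 Construction of codes

This section proves the upper bounds in equations (4) and (5).

(1) *Cells.* Let $h(s)=\eta\,\omega(s)$, where $\omega$ is a fixed continuous positive function. Assume that $\eta$ is smaller than a constant $\eta_0$ depending on $(M,\rho,\omega)$, and that $h\ge\sigma$. The $5r$-covering lemma gives finitely many geodesic balls $B_j=B(y_j,h_j)$, with $h_j=h(y_j)$, that cover $M$ and become disjoint when shrunk by a factor five. Put $\mathcal C_j=B_j\setminus\bigcup_{k<j}B_k$.

Let $n(y)$ count the cells at distance less than $\sigma$ from $y$. For small $\eta_0$, both $h$ and $\rho$ vary by at most a factor two over distances $10\max h$. Comparing volumes gives $n\le C_N$. If $n(y)\ge2$, then $|d(y,y_j)-h_j|\le\sigma$ for some $j$. Consequently,

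$$\int_{\{n\ge2\}}\rho\ \le\ C_N\sum_j\rho(y_j)\,\sigma h_j^{N-1}\ \le\ C_N\langle\sigma/h\rangle .$$

(2) *Random selection of a cell.* Let $(u_j(y))_j$ be the vector with entries $(1-d(y,\mathcal C_j)/\sigma)_+$, normalised to unit length. Before normalisation its length is at least one. Thus $\sigma^2\sum_j|\nabla u_j|^2\le n\mathbf 1_{\{n\ge2\}}$ almost everywhere.

Let $\vartheta(o)$ be a fixed Lipschitz function that equals $0$ for $|\nu|\le r_0/2$ and $\pi/2$ for $|\nu|\ge r_0$. Given $o$, draw a label $j$ with probabilities

$$w_0=\sin^2\vartheta,\qquad w_j=u_j(y)^2\cos^2\vartheta\quad(j\ge1).$$

The Gaussian logarithmic Sobolev inequality [15] states that relative entropy with respect to $\mathcal N[s,\sigma^2I]$ is at most $\sigma^2/2$ times relative Fisher information. Applied to $p(o|j,s)$, it gives $I[j;o|s]\le\frac{\sigma^2}{2}\langle|\nabla\log w_j|^2\rangle$. Also $H[j|s]=H[j|o]+I[j;o|s]$, and $H[j|o]\le\langle\log n(y)\rangle$ up to a negligible term. Hence

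$$H[j|s]+\sigma^2\langle|\nabla\log w_j|^2\rangle\le C_N\langle\sigma/h\rangle+C\sigma^2.\tag{20}$$

(3) *The codes and their potential.* Identify $T_{y_j}M$ isometrically with $\mathbb R^N$. Two families of charts are used,

$$T_j(o)=P_{y_j}(o-y_j)\qquad\text{or}\qquad T_j(o)=\exp_{y_j}^{-1}\Pi(o).$$

The second is extended to $\mathbb R^{N_o}$ by a smooth cutoff of fixed width that leaves it unchanged near the support of $w_j$. In both cases the first two derivatives are bounded by $C$. On the support of $w_j$, one has $\|dT_j\,dT_j^{\mathrm T}-I\|\le\frac12$.

For $j\ge1$, output $x=T_j(o)+m_j$. For $j=0$, output $\sigma$ times an independent compactly supported vector of finite Fisher information. Choose the offsets $m_j$ so that different labels have disjoint ranges. The label $j=0$, decoded by the prior, contributes negligibly below.

Equation (7), convexity of $J$, and the inequality $H[x|s]\le H[j|s]+H[x|j,s]$ give

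$$\Phi\le H[j|s]+\big\langle\delta[p(\cdot|j,s)]\big\rangle .$$

For compactly supported $q$ and any $m$, expanding the square shows that

$$\delta[q]=\frac12\int q\,\Big|\sigma\nabla\log q+\frac{x-m}{\sigma}\Big|^2-\mathrm{KL}(q\|\gamma_m).$$

Apply this to $q=p(\cdot|j,s)$ with $m=T_j(s)+m_j$, and drop the last term.

Let $W=dT_j^{\mathrm T}(dT_j\,dT_j^{\mathrm T})^{-1}$, evaluated at $o$. For a test function $u$, one has $(\nabla u)\circ T_j=W^{\mathrm T}\nabla(u\circ T_j)$. Integration by parts against $w_j(o)p(o|s)$ therefore gives

$$\sigma\nabla\log q(x)=\big\langle\,\sigma\operatorname{div}W+\sigma W^{\mathrm T}\nabla\log w_j-W^{\mathrm T}z\ \big|\ x,j,s\,\big\rangle,$$

where the divergence is taken columnwise. Taylor's formula gives $(x-m)/\sigma=dT_j(o)z+O(\sigma|z|^2)$. Conditional Jensen's inequality and equation (20) now yield

$$\Phi\le C_N\langle\sigma/h\rangle+C_N\big\langle|(dT_j-W^{\mathrm T})z|^2\,\mathbf 1_{\{j\ge1\}}\big\rangle+C\sigma^2.\tag{21}$$

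(4) *Tangent planes.* Take the first family, with $h\equiv\eta$. Then $W^{\mathrm T}=dT_j$, so $\Phi\le C\sigma/\eta$.

Near $y_j$, the manifold is a graph over its tangent plane. Let $y'$ be the point of this graph with $T_j(y')=T_j(o)$, which is a function of $x$. Since $|P_{y_j}\nu|\le C\eta|\nu|$, one has $|y'-y|\le C\eta|\nu|$. Equations (17) and (19), with decoder $p_{y'}$, give $L\le C\eta^2$.

Taking $\eta$ to be a suitable constant multiple of $\sigma/\varphi$ proves the upper bound in equation (4) for $\varphi\ge C\sigma$.

(5) *Normal coordinates.* Take the second family. Put $\bar\kappa=\kappa+K^{5/2}$, so that $\langle\bar\kappa^{2/5}\rangle\le2K$, and let $h=\sigma^{1/5}\bar\kappa^{-2/5}$. On the support of $w_j$, the expansion of the metric in normal coordinates gives

$$\|dT_j\,dT_j^{\mathrm T}-I\|\le C_N\bar\kappa(y)h(y)^2+C|\nu| .$$

Furthermore,

$$dT_j-W^{\mathrm T}=\big(I-(dT_j\,dT_j^{\mathrm T})^{-1}\big)dT_j,\qquad|dT_jz|\le2|P_yz|\le2|s-y|/\sigma .$$

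Condition on $(o,j)$ and use equation (16), followed by the bound on the density of $y$. Equation (21) becomes

$$\Phi\le C_N\big\langle\sigma/h+\bar\kappa^2h^4\big\rangle+C\sigma^2\le\beta_NK\sigma^{4/5}.$$

Here $x$ determines $y$ unless $j=0$. Equations (18) and (19), with decoder $p_y$, prove the upper bound in equation (5).

(6) *A single projection.* It remains to show that $L^*(0)\le C$. Let $x=Po$, where $P$ has $N$ orthonormal rows, so that $\Phi=0$. Let $D_P(s)\le1$ be the absolute determinant of $P$ on $T_sM$. For uniformly random $P$, the mean of $\log(1/D_P(s))$ is finite and independent of $s$. One can therefore fix $P$ such that $k=\lceil\log_2(1/D_P(s))\rceil$ has finite mean, and hence finite entropy.

At a point with label $k$, every singular value of $P$ on $T_sM$ is at least $2^{-k}$. The normal part of a chord is at most $C$ times its squared length. Two points with label $k$ and the same image are thus at least $c2^{-k}$ apart, and each fibre contains at most $C2^{kN}$ such points.

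By the area formula, the joint density of $(k,Ps)$ is at most $C2^{k(N+1)}$. Hence

$$H[Po]\ge H[Ps]\ge H[k,Ps]-H[k]\ge-C,$$

which gives $I[s;x]\ge N\log(1/\sigma)-C$. Equation (16) gives $I[s;o]\le N\log(1/\sigma)+C$. Therefore $L\le C$, which completes the proof of equation (4).

## SI.6 Vanishing potential prevents recovery of the normal component

This section proves the lower bound in equation (5). Consider any sequence of codes with $\sigma\to0$ and $\Phi\to0$, normalised as in **SI.1**. It suffices to treat sequences with $L=O(\sigma^2)$. The symbol $o_P(1)$ denotes convergence to zero in probability.

(1) *Regularity at all scales.* For every $\epsilon>0$ there is $\delta_0>0$ with the following property. If $\delta[q]\le\delta_0$ and $m$ is a minimiser in equation (8), then $\log(q/\gamma_m)$ is $(\epsilon/\sigma)$-Lipschitz on a set of $q$-probability at least $1-\epsilon$.

To see this, rescale to $\sigma=1$ and $m=0$, and let $\delta[q]\to0$. Equation (8) gives $\sqrt q\to\sqrt{\gamma_0}$ in $L^2$, and equation (7) gives $J[q]\to N$. The gradients converge weakly and their norms converge. Hence $u=\sqrt q-\sqrt{\gamma_0}$ tends to zero in $H^1$.

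Let $\mathcal M$ be the Hardy–Littlewood maximal function of $|\nabla u|$, which satisfies $\|\mathcal M\|_2\le C_N\|\nabla u\|_2$. For $w,w'$ outside a null set, the pointwise Sobolev inequality [16] states that

$$|u(w)-u(w')|\le C_N|w-w'|\,\big(\mathcal M(w)+\mathcal M(w')\big).$$

Outside a set of vanishing Lebesgue measure, both $|u|$ and the Lipschitz constant of $u$ therefore tend to zero. On any fixed ball, $\log(q/\gamma_0)=2\log(1+u/\sqrt{\gamma_0})$ inherits these properties. Taking a large ball proves the claim.

(2) *Two encodings of the same nearest point.* Draw $y$ from its marginal law. Given $y$, draw two independent copies $(o,x)$ and $(o',x')$ of the observation and its code. Independently, draw $s,s_0,\dots,s_N$ from $p_y$. Expectations below refer to this coupling, and $\zeta$ belongs to the first copy.

By equation (18) and Pinsker's inequality, the laws of $(s,x)$ and $(s,x')$ are within $O(\sigma)$ of the true joint law in total variation. Since $\langle\delta[p(\cdot|s)]\rangle\to0$ under the true law, step (1) gives

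$$\log\frac{p(x|s)}{p(x'|s)}=\log\frac{\gamma_{f(s)}(x)}{\gamma_{f(s)}(x')}+o_P(1)\,\frac{|x-x'|}{\sigma}.\tag{22}$$

Define $g$ and $g'$ by

$$\sqrt{p(s|x)/p_y(s)}=1+\sigma g,\qquad\sqrt{p(s|x')/p_y(s)}=1+\sigma g' .$$

Squared Hellinger distance is at most relative entropy. The triangle inequality through $p_o$, with equations (18) and (19), gives $\langle g^2\rangle=\langle g'^2\rangle=O(1)$.

(3) *The difference $g-g'$ is asymptotically affine.* Let $\mathcal F$ be generated by all variables in the coupling except $s$. Let $t_i=P_y(s_i-y)/\sigma$. The function $b$ tends to zero in probability at each sampled state. Equation (9) thus shows that the distances among the points $f(s)/\sigma,f(s_i)/\sigma$ equal those among $t,t_i$ up to $o_P(1)$.

The vectors $t,t_0,\dots,t_N$ are asymptotically independent standard Gaussians. Let $\mathcal A$ be the affine map with $\mathcal A(t_i)=f(s_i)/\sigma$, and let $Q$ be its linear part. Both are $\mathcal F$-measurable. Polarisation, as in **SI.2**, gives

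$$Q^{\mathrm T}Q=I+o_P(1),\qquad f(s)/\sigma=\mathcal A(t)+o_P(1).$$

By Bayes' rule, the left side of equation (22) is $2\log\frac{1+\sigma g}{1+\sigma g'}$ plus an $\mathcal F$-measurable term. The Gaussian log ratio is $(x-x')\cdot f(s)/\sigma^2$ plus such a term. Dividing by $2\sigma$ yields

$$g-g'=v_0+v\cdot t+o_P(1)\,(1+|v|),\qquad v=\frac{Q^{\mathrm T}(x-x')}{2\sigma^2},$$

with $v_0$ and $v$ both $\mathcal F$-measurable. The error has this form because $Q$ is square and nearly orthogonal, so that $|v|$ is comparable to $|x-x'|/\sigma^2$.

The pair $(v_0,v)$ is tight. Otherwise, along a subsequence, $|v_0|+|v|$ would diverge on $\mathcal F$-measurable events of probability bounded away from zero. Since $g-g'$ is tight, the ratio $(v_0+v\cdot t)/(|v_0|+|v|)$ would tend to zero in probability on those events. This is impossible, because $t$ given $\mathcal F$ is asymptotically standard Gaussian. Therefore

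$$g-g'=v_0+v\cdot t+o_P(1).\tag{23}$$

(4) *Orthogonality.* Let $\phi(y,\zeta,t)$ be bounded and continuous. Assume that it is odd in $\zeta$, even in $t$, and has Gaussian mean zero in $t$.

Consider the event $|v_0|+|v|\le R'$, for fixed $R'$. On it, the remainder in equation (23) is bounded in $L^2$ and tends to zero in probability, and hence in $L^1$. The affine term is asymptotically orthogonal to $\phi$. By the Cauchy–Schwarz inequality, the complementary event contributes an amount that vanishes as $R'\to\infty$. Thus $\langle\phi\,(g-g')\rangle\to0$.

Given $y$, the vector $\zeta$ is independent of $(t,g')$. By **SI.4**, its conditional law approaches a symmetric law in mean total variation. Since $\phi$ is odd in $\zeta$ and $g'$ is bounded in $L^2$, it follows that $\langle\phi g'\rangle\to0$. Consequently,

$$\langle\phi g\rangle\to0.\tag{24}$$

(5) *Conclusion.* Apply the variational inequality $\mathrm{KL}(p\|q)\ge\int pu-\int q\,(e^u-1)$ to equation (19), with $u=\sigma\phi$. This gives

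$$L\ge\sigma\Big\langle\int\phi\,p_o\Big\rangle-\big\langle(1+\sigma g)^2(e^{\sigma\phi}-1)\big\rangle .$$

Because $\phi$ is bounded and $\langle g^2\rangle=O(1)$, the right side equals

$$\sigma\Big\langle\int\phi\,(p_o-p_y)\Big\rangle-2\sigma^2\langle\phi g\rangle-\frac{\sigma^2}{2}\langle\phi^2\rangle+O(\sigma^3).$$

Equations (18) and (24) therefore yield

$$\liminf\frac L{\sigma^2}\ \ge\ \langle\phi\chi\rangle_\infty-\tfrac12\langle\phi^2\rangle_\infty .$$

Take $\phi$ to be $\chi$ clipped to $[-k,k]$, minus its Gaussian mean in $t$. This function has the required symmetries and tends to $\chi$ in $L^2$ as $k\to\infty$. Hence

$$\liminf\frac L{\sigma^2}\ \ge\ \tfrac12\langle\chi^2\rangle_\infty=\tfrac14\big\langle|\mathrm{II}|^2\big\rangle .$$

Together with **SI.5**, this proves equation (5).
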